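\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\re}{Re}

\title{Size-unaware load balancing with heterogeneous schedulers:\\ the optimal cost in heavy traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The servers of a farm need not all use the same scheduling discipline. We ask how jobs should then be dispatched. We consider a fixed number of servers with arbitrary speeds and linear holding costs. Each runs limited processor sharing (LPS-$d$) with its own fixed $d$, from First Come First Served ($d=1$) to Processor Sharing ($d=\infty$). Arrivals are Poisson and job sizes are i.i.d.\ with a finite third moment. The dispatcher sees the servers, including their remaining work, but not the size of the arriving job.

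We determine the heavy-traffic limit of the optimal cost over all such policies. It is the value of a deterministic periodic control problem, in which work is moved back and forth between the servers. We deduce that \emph{(i)} an explicit index policy is asymptotically within a factor $4/3$ of optimal, and that \emph{(ii)} on two or more Processor Sharing servers with equal holding costs, Least Work Left is asymptotically optimal if and only if the characteristic function of the job size satisfies an explicit inequality. The inequality holds when the mean residual life is increasing. It fails when the mean residual life is decreasing, except for exponential and deterministic sizes. When it fails, deliberately oscillating the load beats balancing it.
\end{abstract}

\textbf{keywords:} Queueing, load balancing, limited processor sharing, heavy traffic, periodic control, index policies.

\section{Introduction}
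We study how to dispatch jobs to parallel servers that differ both in speed and in scheduling discipline. The question was raised by Ayesta, Gupta and Verloop \cite{AGV} for LPS-$d$ servers, which share their capacity among the $d$ oldest jobs. This family contains First Come First Served (FCFS) and Processor Sharing (PS). They derived a Whittle index heuristic and observed numerically that, for linear costs, it barely depends on $d$. Service in their model is memoryless, which is the case in which a scheduler has least influence.

We therefore take general job sizes, in continuous time, and look for the optimal policy as the load $\rho$ tends to one. The total work is then essentially beyond the control of the dispatcher, who can only decide where it is stored. Let the job size $S$ have mean one and put $\theta=\E S^2/2$. A large amount of work $W$ corresponds to about $W$ jobs at a server with finite $d$, and to about $W/\theta$ jobs at a steadily fed PS server. This suggests storing the work where it is cheapest. With holding cost $c_k$ at server $k$, that is the server with the smallest \emph{index}
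\begin{equation}\label{index}
\gamma_k:=\begin{cases}c_k\theta&\text{if }d_k<\infty,\\ c_k&\text{if }d_k=\infty.\end{cases}
\end{equation}

This reasoning is incomplete, because a PS server need not be fed steadily. The timing of its input changes the ages of the jobs that it holds, and hence the number of jobs per unit of work. The effect is of leading order, even for identical servers. Our main result accounts for it exactly.

For Poisson arrivals, $\E S^3<\infty$, linear costs, fixed servers, and a dispatcher that sees the remaining work but not the size of the arriving job, our contributions are the following.
\begin{itemize}
\item The optimal cost is $(\Gamma+o(1))/(1-\rho)$, where $\Gamma$ is the value of a deterministic periodic control problem. Every periodic control is realized by a simple tracking policy (Theorem~\ref{main}).
\item The index policy has constant $\min_k\gamma_k$, and $\frac34\min_k\gamma_k\le\Gamma\le\min_k\gamma_k$ (Proposition~\ref{bounds}). Least Work Left (LWL), which ignores the schedulers, can lose an arbitrarily large factor.
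\item The index policy is asymptotically optimal whenever $\varphi(\xi):=\E e^{-i\xi S}$ satisfies
\begin{equation}\label{star}
1-\re\varphi(\xi)\le\theta\,|1-\varphi(\xi)|^2\qquad\text{for all real }\xi.
\end{equation}
On two or more PS servers with equal costs, \eqref{star} is necessary and sufficient for LWL to be asymptotically optimal (Theorem~\ref{criterion} and Corollary~\ref{lwl}).
\item We identify the limit of $\Gamma$ when the servers are replicated many times, in closed form if the mean residual life is monotone. For identical PS servers and sizes uniform on $(0,2)$, the limit is $8/9$ of the constant of LWL (Propositions~\ref{large} and~\ref{mrl}).
\end{itemize}

Section~\ref{related} reviews earlier work and Section~\ref{model} gives the model. The optimal cost is derived in Section~\ref{derivation} and evaluated in Section~\ref{computation}. Section~\ref{performance} compares it with LWL, and Section~\ref{conclusion} lists open questions. The lemmas are proved in the appendix.

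\section{Related literature}\label{related}
For identical FCFS servers, balancing is often optimal. Join the Shortest Queue (JSQ) was treated by Winston \cite{Winston} and Weber \cite{Weber}, and LWL by Foss \cite{Foss} and Daley \cite{Daley}. Whitt \cite{Whitt} gave size distributions for which JSQ is not optimal. In a fluid model of two FCFS servers, Xie, Hyyti\"a and Righter \cite{XHR} show that all size-unaware work-conserving policies have the same cost. Our results show that PS servers behave differently.

For PS servers, Bonomi \cite{Bonomi} proposed rules that improve on JSQ. Gupta, Harchol-Balter, Sigman and Whitt \cite{GHSW} found numerically that JSQ is nevertheless hard to beat by much. Optimal static routing is characterized in \cite{AAP}. The closest heavy-traffic optimality theorems for general sizes assume that the size of the arriving job is known and that all servers use one discipline, either shortest remaining processing time \cite{GSH} or FCFS \cite{XGS}. We know of no earlier determination of the optimal size-unaware cost with general sizes for PS servers, or for a mixture of disciplines.

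The relation between work and queue length at a single PS server with renewal input is due to Gromoll \cite{Gromoll}, building on the fluid model of \cite{GPW}. Equation~\eqref{response} below is a version of that model with periodic input. LPS queues whose $d$ grows with the load, which we do not cover, are analysed in \cite{ZDZ}. Brandt and Brandt \cite{BB} give a pathwise relation between PS and FCFS sojourn times for arbitrary input.

We borrow three tools. The first is the classical time change that turns a PS queue into an infinite-server queue, see for example \cite{Grishechkin}. The second is the drift method of Eryilmaz and Srikant \cite{ES}. The third is the principle of Crandall and Tartar \cite{CT} that order-preserving conservative dynamics contract in $L^1$, which motivates the proof of Proposition~\ref{comparison}.

\section{Model description}\label{model}
Jobs arrive as a Poisson process of rate $\rho<1$. Their sizes are independent copies of $S>0$, with $\E S=1$ and $\E S^3<\infty$. For $y\ge0$ let
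\[
f(y):=\Prob(S>y),\qquad G(y):=\E(S-y)^+=\int_y^\infty f,
\]
and let both functions vanish for $y<0$. Thus $\int f=G(0)=1$ and $\int G=\int yf(y)\,dy=\theta$.

There are $K\ge2$ servers, initially empty, with speeds $q_k>0$ and $\sum_kq_k=1$. Server $k$ divides its speed equally among its $d_k$ oldest jobs, or among all its jobs if it has fewer. Here $d_k\in\{1,2,\dots,\infty\}$, and a \emph{PS server} is one with $d_k=\infty$. Let $N_k(t)$ and $W_k(t)$ be the number of jobs and the work at server $k$. The total work and the idle capacity are
\[
B:=\sum_kW_k,\qquad I:=\sum_kq_k\one\{W_k=0\}.
\]

A policy $\pi$ sends each job to a server on arrival, irrevocably. It may use all arrival times so far, the sizes of all earlier jobs and independent randomization. It need not be stationary.

\subsection*{Stochastic optimal control}
For a nonnegative process $Y$ write $\overline Y:=\limsup_{T\to\infty}T^{-1}\E\int_0^TY(t)\,dt$. The \emph{density} of a random set of times is this average for its indicator. Given $c_k>0$, the cost of $\pi$ and the optimal cost are
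\[
\mathcal C^\pi:=\overline{\textstyle\sum_kc_kN_k},\qquad \mathcal C^*:=\inf_\pi\mathcal C^\pi.
\]
When all $c_k=1$, this amounts to minimizing the mean response time. We let $\rho\uparrow1$ with everything else fixed. Policies, which may depend on $\rho$, are \emph{asymptotically optimal} if $\mathcal C^\pi/\mathcal C^*\to1$. The letter $C$ denotes constants that do not depend on $\rho$.

Under every policy $B\ge V$, where $V$ is the work in a unit-speed M/G/1 queue fed by all the jobs. The process $V$ is ergodic. Its stationary version $V_\infty$ satisfies, by the Pollaczek--Khinchine formula \cite{Asmussen},
\begin{equation}\label{pk}
\E V_\infty=\frac{\rho\theta}{1-\rho},\qquad (1-\rho)V_\infty\Rightarrow\text{the exponential law with mean }\theta.
\end{equation}
We also use the following bounds. Here $R_j$ denotes the remaining size of job $j$, and $0/0:=0$.

\begin{lem}\label{basic}
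The following hold under every policy, with $C$ independent of the policy.
\begin{enumerate}
\item[(a)] If $d_k<\infty$, then $\big|\E\int_0^T(W_k-N_k)\,dt\big|\le CT$.
\item[(b)] If $d_k=\infty$ and $g\ge0$ is measurable, then $\overline{N_k^{-1}\sum_jg(R_j)}\le q_k^{-1}\E\int_0^Sg$, where the sum is over the jobs at server $k$.
\item[(c)] If $d_k=\infty$, then $\overline{N_k^2}\le C\big(1+\overline{W_k^2}\big)$.
\end{enumerate}
\end{lem}

\section{Derivation of the optimal cost}\label{derivation}
Section~\ref{fluid} states the control problem and the main theorem. Section~\ref{conversion} shows that, under any policy, the recent workload of a PS server essentially determines its queue length. Sections~\ref{upper} and~\ref{lower} deduce the two halves of the theorem.

\subsection{Periodic control problem}\label{fluid}
We write $\av{\cdot}$ for the mean of a periodic function.

\begin{defn}
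A \emph{profile} is a periodic $C^1$ function $w:\mathbb R\to(0,\infty)^K$ with $\sum_kw_k=1$ and $\lambda_k:=q_k+w_k'>0$ for all $k$. A \emph{response} to $w$ is a continuous positive function $n=(n_1,\dots,n_K)$ with the same period such that $n_k=w_k$ if $d_k<\infty$, while for $d_k=\infty$
\begin{equation}\label{response}
n_k(t)=\int_{-\infty}^t\lambda_k(v)f\big(\sigma_k(t)-\sigma_k(v)\big)dv,\qquad
w_k(t)=\int_{-\infty}^t\lambda_k(v)G\big(\sigma_k(t)-\sigma_k(v)\big)dv,
\end{equation}
where $\sigma_k(t):=\int_0^tq_k/n_k$.
\end{defn}

Here $w_k$ is the share of the work held by server $k$ and $\lambda_k$ is its share of the arrivals; note that $\sum_k\lambda_k=1$. The \emph{virtual time} $\sigma_k$ measures the service given to each job present.

\begin{lem}\label{existence}
Let $w_k$ be positive, periodic and $C^1$, with $q_k+w_k'>0$. Then \eqref{response} has a continuous positive solution $n_k$ with the same period. Every such solution satisfies $n_k\le6\max_tw_k(t)$.
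\end{lem}

The control problem is
\begin{equation}\label{Gamma}
\Gamma:=\inf J(w),\qquad J(w):=\theta\sum_kc_k\av{n_k},
\end{equation}
where the infimum is over all profiles, of any period, and their responses. Part (i) of the theorem below shows in particular that $J(w)$ does not depend on the choice of response.

\begin{defn}[\textbf{Tracking policy}]
Given a profile $w$, the dispatcher keeps a phase $\psi$, with
\[
\psi(0)=0,\qquad \psi'=\frac1{1+\max_kx_k},\qquad x_k:=\frac{W_k}{w_k(\psi)}.
\]
It sends each job to a server with the smallest $x_k$.
\end{defn}

For a constant profile the phase plays no role. The constant profile $w=q$ gives LWL, which minimizes $W_k/q_k$.

\begin{thm}\label{main}
In the model of Section~\ref{model}, as $\rho\uparrow1$:
\begin{enumerate}
\item[(i)] for every profile $w$, the tracking policy satisfies $(1-\rho)\,\mathcal C^\pi\to J(w)$;
\item[(ii)] every family of policies satisfies $\liminf(1-\rho)\,\mathcal C^\pi\ge\Gamma$.
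\end{enumerate}
Consequently $(1-\rho)\,\mathcal C^*\to\Gamma$.
\end{thm}

\subsection{From workloads to queue lengths}\label{conversion}
Fix $\eta\in(0,1/4]$ and put
\[
\mu:=\tfrac16\min_kq_k,\qquad\delta:=\frac{\mu\eta^2}{4K},\qquad\zeta:=\frac{\delta\eta}4 .
\]
Choose $M$ with $\int_M^\infty G\le\mu\zeta\eta/(4K)$. A time is \emph{regular} if, at each PS server $k$,
\begin{equation}\label{regular}
\#\{j:0<R_j\le\delta\}\le\eta N_k/2,\qquad\sum_j(R_j-M)^+\le\zeta N_k/2 .
\end{equation}
By Lemma~\ref{basic}(b) and Markov's inequality, the irregular times have density at most $\eta$ under every policy.

Given $H$, the \emph{block} started at a stopping time $\tau$ is $[\tau,\tau+Hb]$, where $b:=B(\tau)$. We write its times as $\tau+br$ with $0\le r\le H$. The block is \emph{$\varepsilon$-close} to a profile $w$ if the integral of $I$ over the block is at most $\varepsilon b$ and
\[
|W_k(\tau+br)/b-w_k(r)|\le\varepsilon\qquad\text{for all }k\text{ and }r.
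\]
It is \emph{$\varepsilon$-typical} if the following two conditions hold.
\begin{enumerate}
\item[(T1)] For all $r$, the work arriving in $(\tau,\tau+br]$ is within $\varepsilon b$ of $br$.
\item[(T2)] For each server, let $S_1,S_2,\dots$ be the sizes of the jobs sent to it in $(\tau,\tau+Hb]$. For every $l$ up to their number and all $y_1\ge\dots\ge y_l\ge0$,
\[
\Big|\sum_{j\le l}\big[\one\{S_j>y_j\}-f(y_j)\big]\Big|\le\varepsilon b,\qquad
\Big|\sum_{j\le l}\big[(S_j-y_j)^+-G(y_j)\big]\Big|\le\varepsilon b .
\]
\end{enumerate}

\begin{lem}\label{typical}
Fix $\varepsilon$ and $H$. Given the past, a block with $b\ge(1-\rho)^{-1/2}$ is $\varepsilon$-typical with probability tending to one as $\rho\uparrow1$, uniformly in the policy and the past.
\end{lem}

The next statement is the key step. It holds path by path, and it does not restrict the remaining sizes of the jobs present at the start of the block.

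\begin{prop}\label{comparison}
There are $\varepsilon>0$ and $H\ge1/\eta$, independent of $\rho$, of the policy and of the profile, with the following property. Suppose that a block is $\varepsilon$-typical and $\varepsilon$-close to a profile $w$ with response $n$. Then, at each PS server,
\[
|N_k(\tau+br)/b-n_k(r)|\le28\eta
\]
whenever $\tau+br$ is regular, except for a set of $r$ of measure at most $\eta H$.
\end{prop}

\begin{proof}
We omit $k$ and use $r$ as time. By Lemma~\ref{existence}, $n\le6$, so $\sigma'\ge\mu$. Also $\lambda\le1$.

\emph{Step 1: a shadow queue.} A job that joins the server at time $r_j>0$ is given the shadow size
\[
R_j^*(r):=\big(S_j-\sigma(r)+\sigma(r_j)\big)^+,\qquad r\ge r_j .
\]
Jobs present at time $0$ have $R_j^*=0$, and departed jobs have $R_j=0$. Let $N^*:=\#\{j:R_j^*>0\}$ and $W^*:=\sum_jR_j^*$.

By closeness, the work sent to the server in $(0,r]$ is within $3\varepsilon b$ of $b\int_0^r\lambda$. By (T2) with $y_j=0$, the number of jobs sent is within $4\varepsilon b$ of the same quantity. For $g\in\{f,G\}$ and $y\ge0$, the function $v\mapsto g(\sigma(r)-\sigma(v)+y)$ is monotone on $[0,r]$ with values in $[0,1]$. Its sum over the arrival times is therefore within $8\varepsilon b$ of its integral against $b\lambda$. Choose $r_0$ with $\int_{r_0}^\infty(f+G)(\mu v)\,dv\le\varepsilon$. Using (T2) again, for $r\ge r_0$ and $y\ge0$ we get
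\begin{align*}
\Big|\frac1b\#\{j:R_j^*>y\}-\int_{-\infty}^r\lambda(v)f(\sigma(r)-\sigma(v)+y)\,dv\Big|&\le10\varepsilon,\\
\Big|\frac1b\sum_j(R_j^*-y)^+-\int_{-\infty}^r\lambda(v)G(\sigma(r)-\sigma(v)+y)\,dv\Big|&\le10\varepsilon .
\end{align*}
Let $\varepsilon\le\zeta/40$. Taking $y=0,\delta,M$ and using \eqref{response} and $\lambda\,dv\le d\sigma/\mu$, we obtain on $[r_0,H]$
\begin{equation}\label{shadow}
\Big|\frac{N^*}b-n\Big|\le10\varepsilon,\quad|W^*-W|\le\frac{\zeta b}2,\quad
\#\{j:0<R_j^*\le\delta\}\le\frac{\eta b}2,\quad\sum_j(R_j^*-M)^+\le\frac{\zeta b}2 .
\end{equation}

\emph{Step 2: the two queues approach each other.} Define
\[
\mathcal L:=\frac1b\sum_j(R_j-R_j^*)^+,\quad A:=\{j:R_j>R_j^*\},\quad A^*:=\{j\in A:R_j^*>0\},\quad D:=\{j\notin A:R_j^*>0\}.
\]
Let $\alpha$ count the jobs present only in the real queue, and $\beta$ those present only in the shadow queue. Then $|A|=|A^*|+\alpha$, $N^*=|A^*|+|D|$, $N=|A|+|D|-\beta$ and $\beta\le|D|$. Hence, if $NN^*>0$,
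\begin{equation}\label{dissipation}
\Delta:=\frac{|A|}N-\frac{|A^*|}{N^*}=\frac{\alpha|D|+\beta|A^*|}{NN^*}
=\frac{\alpha(|D|-\beta)+\beta|A|}{NN^*}\ge\frac{\max(\alpha|D|,\beta|A|)}{NN^*}.
\end{equation}
If $NN^*=0$, then $\Delta\ge0$ as well. A new job has $R_j=R_j^*$, so $\mathcal L$ is absolutely continuous. Almost everywhere,
\[
\mathcal L'=-q\frac{|A|}N+q\frac{|A^*|}{bn}\le-q\Delta+q\Big|\frac{N^*}{bn}-1\Big| .
\]
Since $G(y)\le Mf(y)+G(y+M)$, equation \eqref{response} gives $w\le Mn+\zeta/4$. If $\mathcal L>\zeta$, then $w\ge\mathcal L-\varepsilon\ge3\zeta/4$, and so $n\ge\zeta/(2M)$. We integrate the derivative of $(\mathcal L-\zeta)^+$ and use $\mathcal L\le W/b\le2$ to get
\begin{equation}\label{budget}
\int_{r_0}^H\Delta\,\one\{\mathcal L>\zeta\}\,dr\le\frac2q+\frac{20M\varepsilon H}\zeta .
\end{equation}

\emph{Step 3: unequal queue lengths make $\Delta$ large.} Put $Z:=N+b$. Call a regular $r\ge r_0$ \emph{bad} if $|N-N^*|>\eta Z$. Since $N-N^*=\alpha-\beta$, at a bad time more than $\eta Z$ jobs are present in one particular queue and absent from the other. By \eqref{regular} and \eqref{shadow}, at least $\eta Z/2$ of them have size above $\delta$ there. So one of the sums $\sum(R_j-R_j^*)^+$ and $\sum(R_j^*-R_j)^+$ is at least $\delta\eta Z/2=2\zeta Z$. The two sums differ by $|W-W^*|$, so both are at least $3\zeta Z/2$. In particular $\mathcal L>\zeta$.

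By \eqref{regular} and \eqref{shadow} again, these sums are at most $M|A|+\zeta Z/2$ and $M|D|+\zeta Z/2$, respectively. Thus $|A|$ and $|D|$ are both at least $\zeta Z/M$. As $NN^*\le7Z^2$, inequality \eqref{dissipation} gives $\Delta\ge\eta\zeta/(7M)$ at every bad time.

By \eqref{budget}, we can choose first $\varepsilon$ small, which fixes $r_0$, and then $H$ large, so that the bad times and $[0,r_0]$ together have measure at most $\eta H$. At all other regular times, $|N/b-n|\le2\eta(N/b+1)$. Since $\eta\le1/4$ and $n\le6$, this implies $N/b\le13$, and the claim follows.
\end{proof}

The proposition remains true if $\varepsilon$ is decreased, so we assume $\varepsilon\le\eta/K$.

In both halves of the proof of Theorem~\ref{main} we use a \emph{starting condition} that includes
\begin{equation}\label{start}
(1-\rho)^{-1/2}\le B\le(1-\rho)^{-2}.
\end{equation}
Each block starts at the first time, from the end of the previous block on, at which the condition holds. Thus the condition fails at all times outside the blocks. For fixed $\rho$ the block lengths are bounded, and each is known when its block starts. So if a property of a block fails with conditional probability at most $p$, then the blocks in which it fails have density at most $p$.

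\subsection{Cost of the tracking policy}\label{upper}
We measure the tracking error by $U:=\sum_kw_k(\psi)(x_k-B)^2$. Constants may now depend on $w$.

\begin{lem}\label{tracking}
Under the tracking policy, the following hold as $\rho\uparrow1$.
\begin{enumerate}
\item[(a)] $\overline U\le C$ and $\overline{B^2}\le C(1-\rho)^{-2}$.
\item[(b)] For continuous $\chi$ with the period of $w$, $\ \limsup_{T\to\infty}\big|\frac{1-\rho}T\E\int_0^TB\chi(\psi)\,dt-\theta\av\chi\big|\to0$.
\item[(c)] Fix $H$ and $\varepsilon'>0$, and consider a block with $b\ge(1-\rho)^{-1/2}$ and $U(\tau)\le b$. With conditional probability tending to one, uniformly in the past, throughout the block no server idles, $|x_k/b-1|\le\varepsilon'$ for all $k$, and $|\psi(\tau+br)-\psi(\tau)-r|\le\varepsilon'$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Take \eqref{start} together with $U\le B$ as the starting condition. By \eqref{pk} and Lemma~\ref{tracking}(a), the times outside the blocks have density $o(1)$. By Lemmas~\ref{typical} and~\ref{tracking}(c), apart from blocks of density $o(1)$, each block is $\varepsilon$-typical, is $\varepsilon$-close to the shifted profile $w(\psi(\tau)+\cdot)$, and has the properties in Lemma~\ref{tracking}(c) with $\varepsilon'$ as small as we wish.

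Let $k$ be a PS server. Proposition~\ref{comparison} and the uniform continuity of $n_k$ give $|N_k-Bn_k(\psi)|\le30\eta B$ outside a set of density $2\eta+o(1)$. On that set we use the Cauchy--Schwarz inequality with Lemmas~\ref{basic}(c) and~\ref{tracking}(a). This yields
\[
\limsup_{\rho\uparrow1}\,(1-\rho)\,\overline{|N_k-Bn_k(\psi)|}\le C\sqrt\eta ,
\]
with $C$ independent of $\eta$. So the left side is zero.

If $d_k<\infty$, then $|W_k-Bn_k(\psi)|\le\sqrt U$, and Lemma~\ref{basic}(a) applies. In the cost we may therefore replace every $N_k$ by $Bn_k(\psi)$, with error $o(1/(1-\rho))$. Lemma~\ref{tracking}(b) with $\chi=\sum_kc_kn_k$ completes the proof.
\end{proof}

\subsection{Lower bound for all policies}\label{lower}
A policy that wastes little capacity follows some profile in each block. The profile may depend on the sample path, which Proposition~\ref{comparison} allows.

\begin{lem}\label{fit}
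There is $C_0\ge1$, depending only on the speeds, such that the following holds for all small $\varepsilon'$. If a block is $\varepsilon'$-typical and the integral of $I$ over it is at most $\varepsilon'b$, then it is $C_0\varepsilon'$-close to a profile of period $H+2/\min_kq_k$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
We may work along a sequence of loads on which $(1-\rho)\mathcal C^\pi$ is bounded. At a PS server, $\overline{W_k/N_k}\le\theta/q_k$ by Lemma~\ref{basic}(b). The Cauchy--Schwarz inequality, with Lemma~\ref{basic}(a) for the other servers, gives
\[
\overline{\sqrt B}\le C(1-\rho)^{-1/2}.
\]
This has two consequences. First, in view of \eqref{pk}, condition \eqref{start} fails only on a set of density $o(1)$. Second, $B$ decreases at rate at most one, so for fixed $\rho$ and $u>0$
\[
(uT/2)^{3/2}\,\Prob(B(T)>uT)\le\E\int_0^{(1+u)T}\sqrt B\,dt=O(T).
\]
Since $B(T)/T$ is bounded in $L^2$ for $T\ge1$, it follows that $\E B(T)=o(T)$. But $\E B(T)=\E\int_0^T(I-1+\rho)\,dt$, so $\overline I=1-\rho$.

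Take \eqref{start} as the starting condition and fix a small $\varepsilon'\le\varepsilon/C_0$. Call a block \emph{good} if it satisfies the hypotheses of Lemma~\ref{fit}. The blocks with too much idleness have density at most $(H/\varepsilon')\overline I$. By Lemma~\ref{typical}, the times outside the good blocks thus have density $o(1)$.

Let $Y:=\sum_{d_k<\infty}c_kW_k+\sum_{d_k=\infty}c_kN_k$. By Lemma~\ref{basic}(a), $\mathcal C^\pi\ge\overline Y-C$. In the rest of the proof $C$ does not depend on $\eta$. Consider a good block $\mathcal B$, the profile given by Lemma~\ref{fit}, and a response $n$. Since $n_k\le6$ and $H\ge1/\eta$, the definition of $\Gamma$ gives $\sum_kc_k\int_0^Hn_k\ge H(\Gamma/\theta-C\eta)$. Let $\mathcal I$ be the set of irregular times. By closeness and Proposition~\ref{comparison},
\[
\int_{\mathcal B}Y\,dt\ge b\,\big[(\Gamma/\theta-C\eta)|\mathcal B|-C|\mathcal B\cap\mathcal I|\big].
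\]
Fix $z>0$ and put $b_1:=z/(1-\rho)$. As $Y\ge0$, we may replace the leading factor $b$ by $b\wedge b_1$. On the block $V\le B\le(1+\eta)b$, so $b\wedge b_1\ge V\wedge b_1-\eta b_1$. Therefore
\[
\int_{\mathcal B}Y\,dt\ge\frac\Gamma\theta\int_{\mathcal B}V\wedge b_1\,dt-Cb_1\big(\eta|\mathcal B|+|\mathcal B\cap\mathcal I|\big).
\]
Summing over the good blocks gives $\overline Y\ge(\Gamma/\theta)\,\E[V_\infty\wedge b_1]-Cb_1(\eta+o(1))$. By \eqref{pk},
\[
\liminf(1-\rho)\,\mathcal C^\pi\ge\Gamma(1-e^{-z/\theta})-Cz\eta .
\]
Let $\eta\downarrow0$ and then $z\to\infty$.
\end{proof}

\section{Computation of the optimal cost}\label{computation}
From here on the problem is deterministic. It is convenient to allow $\sum_kw_k$ to be any constant $b>0$. Then $w(b\,\cdot)/b$ is a profile with response $n(b\,\cdot)/b$, so
\begin{equation}\label{scale}
\Gamma\le\frac\theta b\sum_kc_k\av{n_k}.
\end{equation}

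Equation \eqref{response} is linear in virtual time. Omit $k$, let $t(s)$ be the inverse of $\sigma$, and put $a(s):=\lambda(t(s))t'(s)$. Then $a$ is positive, continuous and periodic, with period $L$ say, and
\begin{equation}\label{virtual}
n(t(s))=qt'(s)=(f*a)(s),\qquad w(t(s))=(G*a)(s).
\end{equation}
Conversely, any such $a$ defines through \eqref{virtual} a solution of \eqref{response}. Indeed $(G*a)'=a-f*a$, which gives $\lambda(t(s))t'(s)=a(s)>0$. With the inner product $(\cdot,\cdot)$ and norm of $L^2[0,L]$, we obtain
\begin{equation}\label{ratio}
\theta\av n=\frac{\av w}{\mathcal R(a)},\qquad\text{where}\quad\mathcal R(a):=\frac{(f*a,\,G*a)}{\theta\,\|f*a\|^2}.
\end{equation}
Let $\kappa:=\sup_a\mathcal R(a)$, over all such $a$ and all periods. This number depends only on the law of $S$. Constant $a$ gives $\mathcal R=1$, so $\kappa\ge1$.

For an even integrable $g$ write $Q[g]:=\int_0^L\!\int_{\mathbb R}g(u-v)a(u)a(v)\,dv\,du$. Since $a\ge0$, $Q$ is monotone in $g$. For $u\ge0$ we have $\int_0^\infty[f(y)G(y+u)+G(y)f(y+u)]\,dy=G(u)$. Hence
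\begin{equation}\label{kernels}
(f*a,G*a)=\tfrac12Q[G(|\cdot|)],\qquad\|f*a\|^2=Q[h],\qquad h(u):=\int_0^\infty f(y)f(y+|u|)\,dy .
\end{equation}

\subsection{Index policy and a universal bound}
A constant profile has the response $n_k=w_k/\theta$ at PS servers, so
\begin{equation}\label{constant}
J(w)=\sum_kw_k\gamma_k .
\end{equation}
By the \emph{index policy} we mean tracking of constant profiles whose weight on a server of smallest index tends to one as $\rho\uparrow1$. The weight is taken to converge slowly enough that $(1-\rho)\mathcal C^\pi\to\min_k\gamma_k$, which is possible by Theorem~\ref{main}(i). Put $\underline\gamma_k:=\gamma_k$ if $d_k<\infty$, and $\underline\gamma_k:=\gamma_k/\kappa$ if $d_k=\infty$.

\begin{prop}\label{bounds}
We have $\kappa\le4/3$ and
\[
\tfrac34\min_k\gamma_k\le\min_k\underline\gamma_k\le\Gamma\le\min_k\gamma_k .
\]
\end{prop}

\begin{proof}
By \eqref{ratio}, $J(w)\ge\sum_k\underline\gamma_k\av{w_k}$. Together with \eqref{constant}, this gives the last two inequalities. It remains to bound $\kappa$.

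Let $g_x(y):=(x-y)^+\one\{y\ge0\}$, so that $G=\E g_S$. For $0\le u\le x$,
\[
\int g_x(y)g_x(y+u)\,dy=\frac{(x-u)^2(2x+u)}6\le\frac{x^2(x-u)}3 .
\]
Thus $\|g_x*a\|^2\le\frac13x^2Q[(x-|\cdot|)^+]$. By the Cauchy--Schwarz inequality and \eqref{kernels},
\[
\|G*a\|^2\le\big(\E\|g_S*a\|\big)^2\le\E S^2\;\E\frac{\|g_S*a\|^2}{S^2}\le\frac{2\theta}3Q[G(|\cdot|)]=\frac{4\theta}3(f*a,G*a).
\]
Inserting this in $(f*a,G*a)^2\le\|f*a\|^2\|G*a\|^2$ gives $\mathcal R(a)\le4/3$.
\end{proof}

\subsection{When oscillation helps}

\begin{thm}\label{criterion}
If \eqref{star} holds, then $\kappa=1$, $\Gamma=\min_k\gamma_k$, and the index policy is asymptotically optimal. If \eqref{star} fails, then $\kappa>1$. If in addition the smallest index is attained by two servers, at least one of which is a PS server, then $\Gamma<\min_k\gamma_k$.
\end{thm}

\begin{proof}
For $\xi\ne0$ the Fourier transforms of $f$ and $G$ are $\hat f=(1-\varphi)/(i\xi)$ and $\hat G=(1-\hat f)/(i\xi)$. Since $f$ is a probability density, $|\hat f(\xi)|<1$ for $\xi\ne0$, and $\hat f$ vanishes at infinity. Therefore $\nu:=\hat f/\hat G=(1-\varphi)/(1-\hat f)$ is bounded and continuous, with $\nu(0)=1/\theta$. The function $\Psi:=\re\nu-\theta|\nu|^2$ is even, bounded and continuous, and $\Psi(0)=0$. From $\hat f=1-i\xi\hat G$ we get
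\[
\Psi(\xi)=\frac{\re\hat G-\theta|\hat f|^2}{|\hat G|^2}=\frac{1-\re\varphi(\xi)-\theta|1-\varphi(\xi)|^2}{\xi^2|\hat G(\xi)|^2},\qquad\xi\ne0 .
\]
Let $v_j$ be the Fourier coefficients of $G*a$. Those of $f*a$ are $\nu(2\pi j/L)v_j$, so
\begin{equation}\label{parseval}
\frac1L\Big[(f*a,G*a)-\theta\|f*a\|^2\Big]=\sum_{j\in\mathbb Z}\Psi(2\pi j/L)\,|v_j|^2 .
\end{equation}
If \eqref{star} holds, then $\Psi\le0$. Hence $\kappa=1$, and Proposition~\ref{bounds} gives the first claim.

Suppose instead that $\Psi(\xi)>0$ for some $\xi>0$. Give a PS server of speed $q$ the workload $w(t)=q\theta\pm\epsilon\sin\xi t$, with $\epsilon$ small, and take a response from Lemma~\ref{existence}. Then $G*a=q\theta+O(\epsilon)$. As $\nu$ is bounded and $\nu(0)=1/\theta$, the root mean square of $f*a-q=q(t'-1)$ is $O(\epsilon)$. Since $t(0)=0$ and $t(L)=2\pi/\xi$, it follows that $L=2\pi/\xi+O(\epsilon)$ and that $t(s)=s+O(\epsilon)$ on $[0,L]$. Hence
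\[
(G*a)(s)=q\theta\pm\epsilon\sin(2\pi s/L)+O(\epsilon^2).
\]
The right side of \eqref{parseval} is therefore $\frac12\epsilon^2\Psi(\xi)+o(\epsilon^2)$. So $\mathcal R(a)>1$ for small $\epsilon$, and $\kappa>1$.

Finally, let servers $1$ and $2$ have the smallest index $\gamma$, with $d_1=\infty$. Take $w_1=q_1\theta+\epsilon\sin\xi t$ and $w_2=q_2\theta-\epsilon\sin\xi t$, whose sum is constant. Then $\theta c_1\av{n_1}<\gamma\av{w_1}$, and $\theta c_2\av{n_2}\le\gamma\av{w_2}$ whatever $d_2$ is. Give the other servers small enough constant workloads. Then \eqref{scale} yields $\Gamma<\gamma$.
\end{proof}

\subsection{Large server farms}
In a large farm the servers can take turns, and the lower bound $\min_k\underline\gamma_k$ becomes exact.

\begin{prop}\label{large}
Let $\Gamma_m$ be the value of \eqref{Gamma} when each server $k$ is replaced by $m$ copies of speed $q_k/m$. Then $\Gamma_m\to\min_k\underline\gamma_k$ as $m\to\infty$.
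\end{prop}

\begin{proof}
By Proposition~\ref{bounds}, it suffices to show that $\limsup\Gamma_m\le c_k/\mathcal R(a)$ for each PS server $k$ and each $a$. By uniform approximation we may take $a$ smooth. Dividing all speeds by $m$ only rescales time in \eqref{response}, so we keep the speeds $q_k$.

Let $w$ and $n$ be given by \eqref{virtual} with $q=q_k$. They are smooth, with period $P$ say. Give $m-1$ copies of server $k$ the workloads $w(\cdot+iP/(m-1))$, $1\le i\le m-1$. Their sum is $(m-1)\av w+e_m$, where $e_m$ contains only the Fourier modes of $w$ whose order is a nonzero multiple of $m-1$. By smoothness, $e_m\to0$ in $C^1$.

Give the last copy the workload $1-e_m$. For large $m$ it has a response bounded by $12$, by Lemma~\ref{existence}. Give every other server the constant workload $1/m$. The total is constant, and \eqref{scale} and \eqref{ratio} give
\[
\Gamma_m\le\frac{(m-1)\av w\,c_k/\mathcal R(a)+O(1)}{(m-1)\av w+K}\longrightarrow\frac{c_k}{\mathcal R(a)}.\qedhere
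\]
\end{proof}

\subsection{Monotone mean residual life}
The mean residual life of $S$ at age $y$ is $G(y)/f(y)$, defined where $f(y)>0$. It is nondecreasing for hyperexponential laws and for gamma and Weibull laws of shape at most one. It is nonincreasing for every law with increasing hazard rate, such as the Erlang and uniform laws.

\begin{prop}\label{mrl}
\begin{enumerate}
\item[(a)] If the mean residual life is nondecreasing, then $\kappa=1$.
\item[(b)] If it is nonincreasing and $S'$ is an independent copy of $S$, then
\[
\kappa=\frac1{\E S^2\;\E\min(S,S')}\le\frac98 .
\]
In this class $\kappa=1$ exactly for exponential and deterministic sizes. The uniform law on $(0,2)$ has $\kappa=9/8$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Let $\mathsf U$ be the renewal measure of $S$, including its unit atom at $0$. Brown \cite{Brown} proved that, if the mean residual life is nondecreasing, then $\mathsf U[0,t]-t/\E S$ is nondecreasing in $t\ge0$. So $\mathsf r:=\mathsf U-\mathrm{Leb}$ is a nonnegative measure on $[0,\infty)$. On that half-line $f*\mathsf U=1$ and $f*\mathrm{Leb}=1-G$. Thus $G=f*\mathsf r$, and $\mathsf r$ has mass $\theta$. It follows that $\|G*a\|\le\theta\|f*a\|$, so $\mathcal R(a)\le1$.

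(b) Now $\log G$ is concave on $[0,\infty)$ and $G(0)=1$, so $G(y+u)\le G(y)G(u)$ for $y,u\ge0$. Hence
\begin{equation}\label{nbu}
h(u)=\E\big[G(u)-G(S+u)\big]\ge G(u)\,\E\big[1-G(S)\big]=G(u)h(0),\qquad u\ge0 .
\end{equation}
By \eqref{kernels}, $\mathcal R(a)\le1/(2\theta h(0))$. If $a$ concentrates near the multiples of $L$, then $\mathcal R(a)$ tends to $\sum_jG(|jL|)\big/\big(2\theta\sum_jh(jL)\big)$. This tends to $1/(2\theta h(0))$ as $L\to\infty$. Since $h(0)=\int f^2=\E\min(S,S')$, the formula for $\kappa$ follows.

Let $\ell:=3\theta$ and $g(y):=(2/\ell)(1-y/\ell)^+$ for $y\ge0$. Then $\int fg\ge(2/\ell)(1-\theta/\ell)=4/(3\ell)=\int g^2$. So $\int f^2\ge2\int fg-\int g^2\ge4/(9\theta)$, that is, $\kappa\le9/8$. For the uniform law on $(0,2)$ we have $f=g$, and equality holds.

The formula gives $\kappa=1$ for exponential and deterministic sizes. Conversely, suppose $\kappa=1$. Then both sides of \eqref{nbu} have integral $1/2$ over $(0,\infty)$, so they coincide. Hence $G(y+u)=G(y)G(u)$ for all $u\ge0$ and all $y$ in the support of $S$. If $G(y)>0$ for some such $y>0$, then the concave function $\log G$ has constant increments over intervals of length $y$. It is therefore linear, and $S$ is exponential. Otherwise $G(S)=0$ almost surely, and $S$ is constant.
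\end{proof}

\section{Performance of Least Work Left}\label{performance}
By Theorem~\ref{main}(i) and \eqref{constant}, $(1-\rho)\,\mathcal C^{\mathrm{LWL}}\to\sum_kq_k\gamma_k$. We can now compare this with the optimum.

\begin{cor}\label{lwl}
In the model of Section~\ref{model}, let all $c_k=1$.
\begin{enumerate}
\item[(a)] With one FCFS server and one PS server of equal speeds, $\lim_{\rho\uparrow1}\mathcal C^{\mathrm{LWL}}/\mathcal C^*\ge(1+\theta)/2$. This is unbounded over size distributions.
\item[(b)] With $K\ge2$ PS servers of any speeds, $\lim_{\rho\uparrow1}\mathcal C^{\mathrm{LWL}}/\mathcal C^*=1/\Gamma\le\kappa\le4/3$. The limit equals one if and only if \eqref{star} holds.
\item[(c)] With $K$ identical PS servers, the limit in (b) tends to $\kappa$ as $K\to\infty$.
\end{enumerate}
\end{cor}

\begin{proof}
In (a) the indices are $\theta$ and $1$, so $\Gamma\le1$. In (b) all indices equal one, and Proposition~\ref{bounds} and Theorem~\ref{criterion} apply. Part (c) is Proposition~\ref{large}, whose proof also applies when a single server is replicated.
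\end{proof}

By Theorem~\ref{criterion}, \eqref{star} is equivalent to $\kappa=1$. So in the setting of (b), LWL is asymptotically optimal for hyperexponential sizes. It is not for two-phase Erlang sizes, where $\kappa=16/15$. More generally, \eqref{star} fails for every law with a density and coefficient of variation below one, since then $\theta<1$ and $\varphi(\xi)\to0$ at infinity.

A single PS server with the pooled speed holds $\rho/(1-\rho)$ jobs on average. Hence, whenever \eqref{star} fails and the load is high enough, separate PS servers with a good size-unaware dispatcher outperform the pooled one.

For exponential sizes $\theta=\kappa=1$, and $\Gamma=\min_kc_k$ whatever the schedulers are. This agrees with the observation in \cite{AGV} that $d$ hardly matters for linear costs under memoryless service.

\section{Concluding remark}\label{conclusion}
In heavy traffic, a size-unaware dispatcher to LPS servers makes two choices: where to store the work, and whether to make it oscillate. The first can be worth an unbounded factor. The second is worth at most $4/3$.

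Several questions remain. We have only shown that the supremum of $\kappa$ over size distributions lies in $[9/8,4/3]$, and we conjecture that it is $9/8$. For a fixed number of servers we have in general no closed form for $\Gamma$ when \eqref{star} fails. Our lower bound covers dispatchers that see only queue lengths, but our policies use workloads, and we have not shown that queue lengths suffice. It would also be natural to let $d_k$ grow like $1/(1-\rho)$, a regime that lies between the two cases of \eqref{index}.

\appendix
\section{Proofs of the lemmas}
We omit the subscript $k$ when only one server is involved.

\subsection{Proof of Lemma~\ref{basic}}
(a) The server of a job and the time that the job waits before entering service are determined by earlier jobs and the dispatching decision. They are independent of its size, which has mean one. So the waiting jobs contribute equally to $\E\int_0^TW$ and $\E\int_0^TN$. At most $d$ jobs are in service. Each is served at rate at least $q/d$, so while in service it contributes at most $dS_j^2/(2q)$ to $\int W$. The claim follows.

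(b) Since $R_j'=-q/N$, job $j$ contributes at most $q^{-1}\int_0^{S_j}g$ to the time integral. At most $T$ jobs arrive by time $T$ on average.

(c) Let $s(t):=\int_0^tq\one\{N>0\}/N$. A job that arrives at time $t_j$ is present while $s(t)$ runs through $J_j:=[s(t_j),s(t_j)+S_j)$. Hence
\[
q\int_0^TN^2\,dt\le\int\Big(\sum_{t_j\le T}\one_{J_j}(s)\Big)^3ds .
\]
Add the jobs to the right side in order of arrival. Let $m_j(y)$ count the earlier jobs whose remaining size at time $t_j$ exceeds $y$. Since $(m+1)^3-m^3\le1+6m^2$ for integers $m\ge0$, job $j$ adds at most
\[
S_j+6\int_0^\infty m_j^2\le S_j+6N(t_j-)W(t_j-).
\]
We sum this bound over all Poisson arrivals, whichever server they join. This gives $q\,\E\int_0^TN^2\le T+6\,\E\int_0^TNW$, where all terms are finite. Now use $6NW\le qN^2/2+18W^2/q$.\qed

\subsection{Proof of Lemma~\ref{existence}}
Let $P$ be the period and let $\Lambda(t):=qt+w(t)$, which is increasing. Let $\mathcal H$ be the set of nondecreasing $g:\mathbb R\to\mathbb R$ with $g(y+1)=g(y)+P$ and $\int_0^1g=0$. It is convex, and compact in $L^1[0,1]$ by Helly's theorem. For $g\in\mathcal H$ define
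\[
L(g):=\frac{qP\theta}{\int_0^1w(g(y))\,dy},\qquad\Phi g(y):=\frac1q\int_0^\infty f(x)\,\Lambda\big(g(y-x/L(g))\big)\,dx .
\]
Then $\Phi g$ is nondecreasing and $\Phi g(y+1)=\Phi g(y)+P$. Also
\[
\int_0^1\Phi g=\frac1q\int_0^1w(g(y))\,dy-\frac{P\theta}{L(g)}=0 .
\]
So $\Phi$ maps $\mathcal H$ to itself. It is continuous, because $\Lambda$ is Lipschitz, $L(g)$ is continuous and positive, and translation is continuous in $L^1$. Schauder's theorem gives a fixed point $g$.

Put $L:=L(g)$ and $t(s):=\Phi g(s/L)$. Then $qt=f*(\Lambda\circ t)$ and $t(s+L)=t(s)+P$. Let $a$ be the Stieltjes measure of $\Lambda\circ t$, which is periodic. Then $t$ is absolutely continuous with $qt'=f*a$. This function is bounded, as $f$ is nonincreasing and integrable on $[0,\infty)$. So $a$ has the bounded density $\lambda(t)t'$, which makes $f*a$ continuous and $t$ of class $C^1$.

Suppose that $t'(s_0)=0$. Since $f>0$ on $[0,1)$, both $a$ and $t'$ vanish on $[s_0-1,s_0]$. Iterating, $t$ is constant on $(-\infty,s_0]$, a contradiction. So $t'>0$. Finally,
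\[
w(t(s))=\Lambda(t(s))-qt(s)=\int_0^\infty f(x)\int_{s-x}^sa(u)\,du\,dx=(G*a)(s).
\]
Setting $n(t(s)):=qt'(s)$ gives \eqref{virtual}, and hence \eqref{response}.

For any solution, \eqref{virtual} holds. Since $G\ge1/2$ on $[0,1/2]$, the integral of $a$ over any interval of length $1/2$ is at most $2\max w$. Therefore $n\le2\max w\sum_{j\ge0}f(j/2)\le6\max w$.\qed

\subsection{Proof of Lemma~\ref{typical}}
Since $b\to\infty$ and $\rho\to1$, the functional law of large numbers gives (T1). It also shows that at most $2Hb$ jobs arrive, with probability tending to one.

A job is dispatched before its size is seen. The sizes sent to a given server after $\tau$, padded with independent copies if they are finitely many, are therefore i.i.d.\ and independent of the past. Split them into consecutive groups of $m:=\lceil\varepsilon b/3\rceil$. Only a bounded number of groups matter. By the Glivenko--Cantelli argument, in each group the sums of $\one\{S_j>y\}$ and of $(S_j-y)^+$ are $mf(y)+o(b)$ and $mG(y)+o(b)$, uniformly in $y\ge0$ and in probability.

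Given $y_1\ge\dots\ge y_l$, bound the $y_j$ of each complete group by the first and the last of them. The functions $f$ and $G$ are monotone with values in $[0,1]$, so the resulting errors telescope to at most $m+o(b)$. The last, incomplete group contributes at most $m+o(b)$. The total is below $\varepsilon b$, which is (T2).\qed

\subsection{Proof of Lemma~\ref{tracking}}
Let $\mathcal A$ be the generator of the Markov process $(W_1,\dots,W_K,\psi)$. Dynkin's formula applies to the functions below, because the work arriving in a bounded interval has a finite third moment. Let $x_-$ and $x_+$ be the smallest and the largest $x_k$. Then
\[
x_-\le B\le x_+,\qquad U=\sum_k\frac{W_k^2}{w_k}-B^2,\qquad\sqrt U\le x_+-x_-\le C\sqrt U .
\]

\emph{Drift of $U$.} Between arrivals, $\frac12U'=-\sum_kq_kx_k-\frac12\psi'\sum_kw_k'x_k^2+B(1-I)$. An arrival of size $S$ changes $U$ by $2S(x_--B)+O(S^2)$. Put $\vartheta_k:=\psi'(x_k+x_-)/2\in[0,1]$. Since $\sum_kw_k'=0$,
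\[
\mathcal D:=\tfrac12U'+\rho(x_--B)=-\sum_k(q_k+\vartheta_kw_k')(x_k-x_-)+(1-\rho)(B-x_-)-BI .
\]
Each $q_k+\vartheta_kw_k'$ lies between $q_k$ and $\lambda_k$, so it is at least $\ell:=\min_{k,t}\lambda_k(t)>0$. For $1-\rho\le\ell/2$ this gives $\mathcal D\le-\frac\ell2\sqrt U$.

For fixed $\psi$, $\sqrt U$ is a Euclidean norm of the vector $(x_k-B)_k$. An arrival adds $S$ times a bounded vector to that vector. Taylor's formula and $\E S^3<\infty$ give
\begin{equation}\label{drift}
\mathcal AU^{3/2}\le3\sqrt U\,\mathcal D+C(\sqrt U+1)\le-\ell U+C .
\end{equation}
Hence $\overline U\le C$.

\emph{Moments of $B$.} We have
\[
\mathcal AB^2=2B(I-1+\rho)+2\rho\theta,\qquad\mathcal AB^3=3B^2(I-1+\rho)+6\rho\theta B+\rho\,\E S^3 .
\]
If $I>0$, then $x_-=0$ and so $B\le C\sqrt U$. The first identity thus gives $\limsup_T\E B(T)^2/T\le C$. Therefore $\E B(T)=o(T)$ and $\overline I=1-\rho$. By the Cauchy--Schwarz inequality, $\overline{BI}\le C\sqrt{1-\rho}$. The two identities now give
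\[
(1-\rho)\overline B\le\theta+C\sqrt{1-\rho},\qquad(1-\rho)\overline{B^2}\le C(1+\overline B).
\]
This proves (a). Together with $B\ge V$ and \eqref{pk}, it also proves (b) for constant $\chi$.

\emph{Averaging over the phase.} Let $\av\chi=0$, and let $X$ be a periodic primitive of $\chi$. Then
\[
\mathcal A\big(B^2X(\psi)\big)=\frac{B^2}{1+x_+}\chi(\psi)+X(\psi)\,\mathcal AB^2 .
\]
Here $|B-B^2/(1+x_+)|\le1+C\sqrt U$ and $\overline{|\mathcal AB^2|}\le C$. With the bound on $\E B(T)^2$, Dynkin's formula gives $\limsup_T|T^{-1}\E\int_0^TB\chi(\psi)\,dt|\le C$. This completes (b).

\emph{Proof of (c).} By \eqref{drift} and optional stopping, $U^{3/2}$ reaches $b^2$ during the block with probability at most $(b^{3/2}+CHb)/b^2\to0$. Otherwise $x_k=B+O(b^{2/3})$ throughout the block. The work arriving by time $\tau+br$ is $br+o(b)$, uniformly in $r$ and in probability. Hence $B\ge b-o(b)$, so no server idles. It follows that $B=b+o(b)$, that $x_k=b+o(b)$, and that $b\psi'=1+o(1)$.\qed

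\subsection{Proof of Lemma~\ref{fit}}
Lay the jobs arriving in $(\tau,\tau+Hb]$ end to end on $[0,\infty)$ in order of arrival, giving job $j$ the length $S_j/b$. Let $u_k$ be the indicator of the intervals of the jobs sent to server $k$, and assign the uncovered part of the half-line to server $1$. By (T1), the work sent to server $k$ in $(\tau,\tau+br]$ is within $\varepsilon'b$ of $b\int_0^ru_k$. Put
\[
v_k(r):=W_k(\tau)/b+\int_0^r(u_k-q_k),\qquad0\le r\le H .
\]
Then $\sum_kv_k=1$, $v_k'\ge-q_k$ and $|v_k(r)-W_k(\tau+br)/b|\le2\varepsilon'$. In particular $-2\varepsilon'\le v_k\le2$ for small $\varepsilon'$.

Let $q_-:=\min_kq_k$. Return linearly from $v(H)$ to $v(0)$ in time $2/q_-$, and extend $v$ periodically. The sum, the bounds on $v_k$ and the inequality $v_k'\ge-q_k$ are preserved. Mollification preserves them too, and gives a smooth periodic $\tilde v$ within $\varepsilon'$ of $v$. Set $p:=3\varepsilon'/q_-$ and $w:=(1-p)\tilde v+pq$. Then $\sum_kw_k=1$, $w_k\ge\varepsilon'$ and $q_k+w_k'\ge pq_k>0$. So $w$ is a profile, and the block is $(3+6/q_-)\varepsilon'$-close to it.\qed

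\end{document}
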